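\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof of the Sharp Decay Rate for a String with
Local Degenerate Kelvin-Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the damped string
$$
u_{tt}-[u_x+b(x)u_{xt}]_x=0,\qquad x\in(-1,1),\ t>0,
$$
with fixed ends, where $b=0$ on $(-1,0)$ and $b(x)=x^\alpha$ on $(0,1)$, with
$0\le\alpha<1$. Han, Liu and Zhang proved that solutions with data in the
domain of the generator decay in the energy norm at least as fast as
$t^{-\frac{2-\alpha}{1-\alpha}}$.

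We give a short, direct proof of the resolvent estimate behind their theorem.
Testing the equation against the derivative of one cubic polynomial bounds the
stress at the interface in terms of the dissipation. This removes the weighted
multiplier estimate and the Hardy inequality from the argument. The same cubic
shows that the decay rate is optimal.
\end{abstract}

\section{Introduction}

This paper concerns a string made of an elastic half and a viscoelastic half
of Kelvin-Voigt type. Its displacement solves
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
u_{tt}-[u_x+b(x)u_{xt}]_x=0, & x\in(-1,1),\ t>0,\\ \noalign{\medskip}
u(-1,t)=u(1,t)=0, & t>0,\\ \noalign{\medskip}
u(x,0)=u_0(x),\quad u_t(x,0)=v_0(x), & x\in(-1,1),
\end{array}
\right.
\end{equation}
where, for a fixed exponent $\alpha\in[0,1)$,
\begin{equation}\label{h1}
b(x)=0\ \text{ on }[-1,0),\qquad b(x)=x^\alpha\ \text{ on }[0,1].
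\tag{H1}
\end{equation}

The decay of solutions is governed by the behavior of $b$ at the interface
$x=0$. In 1998, Chen, Liu and Liu \cite{CLL} and Liu and Liu \cite{LL} found
that a step coefficient does not give exponential stability. For this case,
$\alpha=0$, the resolvent estimate of Liu and Rao \cite{LR} and the theorem of
Borichev and Tomilov \cite{BT} give the rate $t^{-2}$, which is optimal
\cite{Alves,GNW}. When $b$ vanishes to order $\alpha\ge1$, on the other hand,
the decay is exponential \cite{Zhang,LZ}.

For $0<\alpha<1$, the rate $t^{-\frac1{1-\alpha}}$ of Liu and Zhang \cite{LZ}
was improved to $t^{-\frac{3-\alpha}{2(1-\alpha)}}$ by Han, Liu and Wang
\cite{HLW}, and then to $t^{-\frac{2-\alpha}{1-\alpha}}$ by Han, Liu and Zhang
\cite{HLZ}, who asked whether this last rate is optimal. The same rate has
since been obtained for a Timoshenko beam, by means of Hardy-type inequalities
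\cite{RLZ}, and for a wave equation coupled to a degenerate heat equation
\cite{HSY}. For the heat-wave system, Han, Yu and Zuazua \cite{HYZ} proved
optimality using Bessel functions. Results on Kelvin-Voigt damping in higher
dimensions can be found in \cite{AHR,Burq,HLY}.

We use the following notion of stability.

\begin{definition}
A $C_0$-semigroup $e^{tA}$ on a Hilbert space $H$ is polynomially stable of
order $\gamma>0$ if, for some $C>0$,
$$
\|e^{tA}z\|_H\le Ct^{-\gamma}\|Az\|_H
\qquad\text{for all } t\ge1,\ z\in\cD(A).
$$
\end{definition}

Our purpose is to give a simpler proof of the theorem of \cite{HLZ}, for every
$\alpha\in[0,1)$. From that paper we keep the frequency domain approach, the
reduction to a bound for the stress $T=u'+bv'$ at $x=0$ (here $v$ is the
velocity), and the length scale $\ell\approx|\omega|^{-1/(2-\alpha)}$ at
frequency $\omega$. What changes is the way $T(0)$ is bounded.

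In \cite{HLZ}, the equation $T'\approx\ii\omega v$ is integrated over
$(0,\ell)$. This leaves the term $\omega\int_0^\ell v\,dx$, which is the main
difficulty there, since the dissipation controls $v'$ rather than $v$. It is
handled by interpolation and by a separate estimate of
$\int_0^1x^{2-\alpha}|v|^2dx$ \cite[Lemma 3.3]{HLZ}, which requires a weighted
multiplier, bounds for three cross terms and a weighted Hardy inequality.

We integrate the equation against a function $\psi'$ \emph{of mean zero}
instead. The difficult term is then replaced by
$\omega\int_0^\ell v'\psi\,dx$, which the Cauchy-Schwarz inequality bounds by
the dissipation, and none of those steps is needed. The device itself is
classical: it is a standard way to prove interpolation inequalities of
Landau-Kolmogorov type. Our estimate is direct and holds at all real
frequencies, so it also shows that the generator has no imaginary spectrum.
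The only results we quote in the proof are the Lumer-Phillips theorem and, as
in \cite{HLZ}, the Borichev-Tomilov theorem.

As a by-product, testing against $\psi$ in place of $\psi'$ shows that the
rate is optimal under \eqref{h1}. To our knowledge this is new for
$0<\alpha<1$.

Section 2 contains the semigroup setting and the statements. The decay
estimate is proved in Section 3. Section 4, which is not needed for that
proof, establishes optimality, and Section 5 closes with two remarks.

\section{Main Results and Preliminaries}

Functions are complex-valued, and $\|\cdot\|$ is the norm of $L^2(-1,1)$. The
energy space is
$$
\cH=H_0^1(-1,1)\times L^2(-1,1),\qquad
\|(u,v)\|_\cH^2=\|u'\|^2+\|v\|^2 .
$$
With $U=(u,u_t)$, system \eqref{system} becomes $dU/dt=\cA U$, where
\begin{gather*}
\cA(u,v)=\big(v,(u'+bv')'\big),\\
\cD(\cA)=\big\{(u,v)\in\cH:\ v\in H_0^1(-1,1),\ u'+bv'\in H^1(-1,1)\big\}.
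\end{gather*}
We write $\|U\|_{\cD(\cA)}=\|U\|_\cH+\|\cA U\|_\cH$. Well-posedness is
standard \cite{CLL}, and we include the proof for completeness.

\begin{lemma}\label{l-gen}
The operator $\cA$ has a bounded inverse and generates a $C_0$-semigroup of
contractions on $\cH$.
\end{lemma}

\begin{proof}
Integration by parts gives
$\operatorname{Re}\langle\cA U,U\rangle_\cH=-\|\sqrt b\,v'\|^2\le0$. For
$(f,g)\in\cH$, the unique solution of $\cA U=(f,g)$ is given by $v=f$ and
$u'=c-bf'+\int_0^xg$, where the constant $c$ is fixed by $\int_{-1}^1u'=0$.
Hence $\cA^{-1}$ is bounded, and $\rho(\cA)$ contains all small $\lambda>0$.
The Lumer-Phillips theorem \cite[Chapter 1, Theorems 4.3 and 4.6]{Pazy} now
applies.
\end{proof}

We pass from the resolvent to the semigroup by the following general result.

\begin{lemma}[{Borichev and Tomilov \cite[Theorem 2.4]{BT}}]\label{l-bt}
Let $e^{tA}$ be a bounded $C_0$-semigroup on a Hilbert space, with
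$\ii\mathbb R\subset\rho(A)$, and let $\theta>0$. If
$\|(\ii\omega-A)^{-1}\|=O(|\omega|^\theta)$ for real $\omega$ as
$|\omega|\to\infty$, then $e^{tA}$ is polynomially stable of order $1/\theta$.
\end{lemma}

The first theorem below is the main result of \cite{HLZ}. The second says that
its rate cannot be improved.

\begin{theorem}\label{th-main}
Under \eqref{h1}, the semigroup $e^{t\cA}$ is polynomially stable of order
$\frac{2-\alpha}{1-\alpha}$. In particular, there is $C>0$ such that
$$
\|e^{t\cA}U_0\|_\cH\le C\,t^{-\frac{2-\alpha}{1-\alpha}}\|U_0\|_{\cD(\cA)}
\qquad\text{for all } U_0\in\cD(\cA),\ t\ge1 .
$$
\end{theorem}

\begin{theorem}\label{th-opt}
Under \eqref{h1}, there is $c>0$ such that
$$
\sup_{0\ne U_0\in\cD(\cA)}\frac{\|e^{t\cA}U_0\|_\cH}{\|U_0\|_{\cD(\cA)}}
\ge c\,t^{-\frac{2-\alpha}{1-\alpha}}\qquad\text{for all } t\ge1 .
$$
\end{theorem}

\section{Upper Estimate for the Resolvent (Proof of Theorem \ref{th-main})}

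From now on, $C$ denotes positive constants that depend only on $\alpha$. For
$\omega\in\mathbb R$, set
$$
\theta=\frac{1-\alpha}{2-\alpha},\qquad K=(1+|\omega|)^{\theta}\ge1,\qquad
\ell=(1+|\omega|)^{-\frac1{2-\alpha}}\le1 .
$$
Let $U=(u,v)\in\cD(\cA)$ and $F=(f,g)=(\ii\omega-\cA)U$. We shall prove that
\begin{equation}\label{goal}
\|U\|_\cH\le CK\|F\|_\cH .
\end{equation}
Since $\|U\|_\cH\le\|\cA^{-1}\|\,(\|F\|_\cH+|\omega|\,\|U\|_\cH)$, this holds
for $|\omega|\le\omega_0$, where $\omega_0\in(0,1)$ is a small constant. So
let $|\omega|\ge\omega_0$. The choice of $\ell$ gives
\begin{equation}\label{scale}
\ell^{\alpha-1}=(1+|\omega|)\ell=K,\qquad\text{and hence}\qquad
C^{-1}\le|\omega|\ell\le K .
\end{equation}

In terms of the stress $T=u'+bv'\in H^1(-1,1)$, the equations for $U$ give
\begin{equation}\label{eq}
v'=\ii\omega u'-f',\qquad T'=\ii\omega v-g .
\end{equation}
Put $D=\|\sqrt b\,v'\|$. Multiply the second equation by $\overline v$,
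integrate by parts, and use the first equation to get
$$
D^2+\ii\omega\big(\|v\|^2-\|u'\|^2\big)
=\int_{-1}^1\big(g\overline v+u'\overline{f'}\big)\,dx .
$$
The real and imaginary parts yield the usual dissipation and equipartition
estimates,
\begin{equation}\label{energy}
D^2\le\|F\|_\cH\|U\|_\cH,\qquad
\|U\|_\cH^2\le2\|v\|^2+C\|F\|_\cH\|U\|_\cH .
\end{equation}
It remains to bound $v$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\int_0^s|v'|\,dx\le\Big(\int_0^sx^{-\alpha}dx\Big)^{\frac12}D
=Cs^{\frac{1-\alpha}2}D,\qquad 0<s\le1 .
\end{equation}

\begin{lemma}\label{l-v}
For all $x\in[-1,1]$, one has $|v(x)|\le|T(0)|+CD+2\|F\|_\cH$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $|v|\le CD$, by \eqref{cs} and $v(1)=0$. On $(-1,0)$ we
have $T=u'$, so by \eqref{eq} the Riemann invariants $v\pm T$ satisfy
\begin{equation}\label{riemann}
\big(e^{\mp\ii\omega x}(v\pm T)\big)'=-e^{\mp\ii\omega x}(f'\pm g).
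\end{equation}
Thus $|v\pm T|\le|v(0)|+|T(0)|+2\|F\|_\cH$ on $[-1,0]$, and the same bound
holds for their average $v$.
\end{proof}

\begin{lemma}\label{l-T}
One has $|T(0)|\le CK^{\frac12}D+C\|F\|_\cH$.
\end{lemma}

\begin{proof}
On $[0,\ell]$, let $\psi(x)=x(1-x/\ell)^2$. Then
\begin{gather*}
\psi(0)=\psi(\ell)=\psi'(\ell)=0,\qquad \psi'(0)=1,\\
0\le\psi\le\ell,\qquad|\psi'|\le1,\qquad|\psi''|\le4/\ell .
\end{gather*}
By \eqref{eq} and the identity
$\int_0^\ell v\psi'\,dx=-\int_0^\ell v'\psi\,dx$,
\begin{equation}\label{key}
T(0)=-\int_0^\ell(T\psi')'\,dx
=\int_0^\ell\big(\ii\omega v'\psi+g\psi'-T\psi''\big)\,dx .
\end{equation}
Also by \eqref{eq}, $T=bv'+(v'+f')/(\ii\omega)$, so that
\begin{equation}\label{Tpoint}
|T|\le\big(\ell^\alpha+|\omega|^{-1}\big)|v'|+|\omega|^{-1}|f'|
\qquad\text{a.e. on }(0,\ell).
\end{equation}
Inserting this in \eqref{key}, we obtain
$$
|T(0)|\le\Big(|\omega|\ell+4\ell^{\alpha-1}+\frac4{|\omega|\ell}\Big)
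\int_0^\ell|v'|\,dx+\|g\|+\frac4{|\omega|\ell}\|f'\| .
$$
By \eqref{scale}, the bracket is at most $CK$ and the last two terms are at
most $C\|F\|_\cH$. By \eqref{cs}, the integral is at most $CK^{-\frac12}D$.
\end{proof}

The two lemmas give $\|v\|^2\le CKD^2+C\|F\|_\cH^2$. With \eqref{energy} and
Young's inequality, it follows that
$$
\|U\|_\cH^2\le CK\|F\|_\cH\|U\|_\cH+C\|F\|_\cH^2
\le\tfrac12\|U\|_\cH^2+CK^2\|F\|_\cH^2 ,
$$
which proves \eqref{goal}.

Finally, fix $\omega\in\mathbb R$, let $M=CK$ be the factor in \eqref{goal},
and take $0<\varepsilon<1/(2M)$. By Lemma \ref{l-gen},
$\varepsilon+\ii\omega\in\rho(\cA)$, and by \eqref{goal} the resolvent at this
point has norm at most $2M<1/\varepsilon$. A Neumann series then gives
$\ii\omega\in\rho(\cA)$. So $\ii\mathbb R\subset\rho(\cA)$, and \eqref{goal}
reads $\|(\ii\omega-\cA)^{-1}\|\le C(1+|\omega|)^\theta$. Theorem
\ref{th-main} follows from Lemma \ref{l-bt}. \qed

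\section{Lower Estimate for the Resolvent (Proof of Theorem \ref{th-opt})}

We force the elastic half at one of its own frequencies. This is a familiar
way to bound a resolvent from below; see \cite{Hassine} for discontinuous
Kelvin-Voigt damping. For an integer $n\ge1$, let
$$
\omega=n\pi,\qquad f=0,\qquad g(x)=\chi_{(-1,0)}(x)\sin\omega x,\qquad
U=(\ii\omega-\cA)^{-1}F,
$$
where $F=(f,g)$, and keep the notation of Section 3. Note that
$\|F\|_\cH^2=\frac12$.

On $(-1,0)$, \eqref{eq} gives $v''+\omega^2v=-\ii\omega\sin\omega x$. Multiply
by $\sin\omega x$ and integrate by parts twice. Since $v(-1)=0$, the result is
$-\omega v(0)=-\ii\omega/2$. Thus $|v(0)|=\frac12$.

On $(0,\ell)$ we have $T'=\ii\omega v$, and therefore
$$
\ii\omega\int_0^\ell v\psi\,dx=-\int_0^\ell T\psi'\,dx .
$$
Let $m=\int_0^\ell|v'|\,dx$, so that $|v-v(0)|\le m$ on $[0,\ell]$. As
$\psi\ge0$ and $\int_0^\ell\psi\,dx=\ell^2/12$, we deduce from \eqref{Tpoint},
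\eqref{scale} and \eqref{cs} that
$$
\frac12=|v(0)|\le m+\frac{12}{\omega\ell^2}\int_0^\ell|T|\,dx
\le\Big(1+\frac{12(1+\omega)}{\omega}+\frac{12}{(\omega\ell)^2}\Big)m
\le CK^{-\frac12}D .
$$
By \eqref{energy}, $K\le C\|F\|_\cH\|U\|_\cH$. Since $\|F\|_\cH^2=\frac12$,
there is a constant $C_1\ge1$, independent of $n$, such that
\begin{equation}\label{lower}
\|F\|_\cH\le C_1n^{-\theta}\|U\|_\cH .
\end{equation}

The function $t\mapsto e^{-\ii\omega t}e^{t\cA}U$ has derivative
$-e^{-\ii\omega t}e^{t\cA}F$, so
$\|e^{t\cA}U\|_\cH\ge\|U\|_\cH-t\|F\|_\cH$. Given $t\ge1$, choose
$n=\lceil(2C_1t)^{1/\theta}\rceil$. Then \eqref{lower} yields
$$
\|e^{t\cA}U\|_\cH\ge\tfrac12\|U\|_\cH,\qquad
\|U\|_{\cD(\cA)}\le(1+n\pi+C_1)\|U\|_\cH\le Ct^{1/\theta}\|U\|_\cH .
$$
This proves Theorem \ref{th-opt}. \qed

\section{Conclusion}

The decay estimate of \cite{HLZ} comes down to the identity \eqref{key}, and
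its exponent results from balancing $|\omega|\ell$ against $\ell^{\alpha-1}$.
With Theorem \ref{th-opt}, the picture for the coefficient $x^\alpha$ on
$(0,1)$ is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
$\alpha$ & rate & decay estimate & optimality\\ \hline
$0$ & $t^{-2}$ & \cite{LR,BT} & \cite{Alves}\\ \hline
$(0,1)$ & $t^{-\frac{2-\alpha}{1-\alpha}}$ &
\cite{HLZ}, reproved in Section 3 & Theorem \ref{th-opt}\\ \hline
$\ge1$ & exponential & \cite{Zhang,LZ} & \\ \hline
\end{tabular}
\end{center}

We end with two remarks, in which constants may depend on $b$. First, the form
of $b$ on $(0,1)$ was used only in \eqref{cs} and \eqref{Tpoint}. Both
theorems therefore hold for any measurable $b$ that vanishes on $(-1,0)$ and
lies between two positive multiples of $x^\alpha$ on $(0,1)$, with
$0\le\alpha<1$.

Second, the proof of Theorem \ref{th-main} also covers damping on an interior
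interval, a case raised in \cite{HLZ}. Let $-1<x_1<x_2<1$ and
$0\le\alpha\le\beta<1$. Suppose that $b$ is measurable, vanishes outside
$(x_1,x_2)$, and lies between two positive multiples of
$(x-x_1)^\alpha(x_2-x)^\beta$ inside. The proof of Lemma \ref{l-T} is local.
It applies at each $x_j$, with the exponent of that endpoint and with the
corresponding length $\ell$ multiplied by $(x_2-x_1)/2$. As $\theta$ decreases
with the exponent, both $|T(x_1)|$ and $|T(x_2)|$ are at most
$C(K^{1/2}D+\|F\|_\cH)$. Integrating $T'=\ii\omega v-g$ gives a bound of the
same form for the mean of $v$ on $(x_1,x_2)$. The oscillation of $v$ on that
interval is at most $CD$, because $1/b$ is integrable there. Then
\eqref{riemann} extends the bound for $v$ to the two elastic parts, and the
rest of Section 3 is unchanged. The semigroup is thus polynomially stable of
order $\frac{2-\alpha}{1-\alpha}$. We do not address optimality in this case.

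\end{document}
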